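# Color Refinement in √n Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement can be run with one multiplication by the adjacency matrix per iteration, but a graph on $n$ vertices may need nearly $n$ iterations. We determine how many multiplications are really needed. For vectors with $b$-bit integer entries, $1\le b\le n$, the answer is $\sqrt{n/b}$ up to polylogarithmic factors. The upper bound is a randomized polynomial-time algorithm that reconstructs most iterations from one sketch of the graph. The lower bound holds for all randomized algorithms, on simple undirected graphs, even for deciding whether two given vertices get the same color. It follows from a tight tradeoff between rounds and communication. This tradeoff also settles the round complexity of color refinement in the broadcast congested clique, and it shows that semi-streaming algorithms need $\tilde\Omega(\sqrt n)$ passes.

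## Introduction

Color refinement (**CR**) splits the vertices of a graph by their numbers of neighbors in the current classes until nothing changes. Its result, the *coarsest equitable partition* (**CEP**), is used in isomorphism solvers, graph kernels and lifted inference. When the graph fits in memory, the CEP can be found in quasi-linear time, and the known bound is optimal among partition refinement algorithms (Berkholz, Bonsma, and Grohe 2013).

Kersting, Mladenov, Garnett, and Grohe (2014) showed that CR needs to access the graph only through matrix-vector products. This suits graphs that lie on disk or are spread over many machines, since a product costs one scan of the edges or one round of communication. Their hashed algorithm uses one product per iteration, and there can be $n-1$ iterations (Kiefer and McKay 2020). They proposed power iterations to skip ahead. This helped in experiments, but the guarantee remained linear. Precision matters as well. Biondi, Tribastone, and Tschaikowski (2026) observed that floating-point errors merge classes on large graphs, and they gave a randomized integer version, again with a linear bound on the number of products.

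Two products suffice for almost all graphs (Verbitsky and Zhukovskii 2023), and products have been studied as a query model for problems such as connectivity (Sun et al. 2019; Auza and Lee 2021). For CR with word-size numbers, however, we know of no sublinear worst-case bound. Can iterations always be skipped, and if so, how many?

We answer this question up to logarithms: **the number of products with $b$-bit vectors needed for CR is $\tilde\Theta(\sqrt{n/b})$.** The algorithm rests on a three-term recurrence, which makes an iteration recoverable from a sketch whenever few vertices change class around that time. For the lower bound, we show that two players who share a graph and exchange $T$ messages need $\tilde\Theta(n^2/T)$ bits, for all $T$ up to nearly $\sqrt n$. As a consequence, streaming algorithms with $\tilde O(n)$ memory need $\tilde\Omega(\sqrt n)$ passes. For graph problems that, like CR, have near-linear communication complexity, the strongest published pass bound we know is $\tilde\Omega(n^{1/3})$ (Assadi et al. 2024, improving on Assadi, Chen, and Khanna 2019).

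The next section fixes the models, and the algorithm follows. We then build the lower bound in three steps: CR can look up entries of a table, the table can be hidden from both players, and a chain of lookups cannot be shortened. The proofs are collected in the appendix.

## Undirected Graphs and Equitable Partitions

A graph is given by a symmetric $n\times n$ matrix $A$ of nonnegative integers bounded by a fixed polynomial in $n$. All lower bounds use simple unweighted graphs. For a partition $P$ of the vertices, let $V(P)$ be the space of vectors that are constant on its classes. The partition is *equitable* if $AV(P)\subseteq V(P)$.

CR starts with the one-class partition $P_0$, or with the color classes if the graph is colored. Write $V_t=V(P_t)$. Vertices $u,v$ share a class of $P_{t+1}$ if they share a class of $P_t$ and $(Ax)_u=(Ax)_v$ for all $x\in V_t$. Thus $AV_t\subseteq V_{t+1}$, and the sequence ends in the CEP. The problem SameColor asks whether two named vertices share a class of the CEP.

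We use three models. In each, algorithms may use shared randomness and must succeed with probability $2/3$ on every input.

- A *$b$-bit product* returns $Ax$ exactly, for an adaptively chosen $x\in\mathbb Z^n$ with $\|x\|_\infty\le 2^b$.
- In the *broadcast congested clique*, each vertex knows its row of $A$ and announces $b$ bits per round to everyone.
- In a *$T$-message protocol*, the vertices are publicly split between Alice and Bob, who know the corresponding rows of $A$. They send $T$ messages in turn, starting with Alice, and the messages determine the answer. The cost is the maximal total number of bits.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log n$. Entropies are measured in nats.

## Sketches for Color Refinement

To compute $P_{t+1}$, it is enough to multiply by one random vector from the new part of $V_t$. Let $h_0=\mathbf 1$. For $t\ge1$, consider each class of $P_{t-1}$ together with its subclasses $C_0,\dots,C_r$ in $P_t$. The vectors $|C_0|\mathbf 1_{C_i}-|C_i|\mathbf 1_{C_0}$ with $i\geq 1$, taken over all classes, span $V_t\cap V_{t-1}^\perp$. Let $h_t$ be their combination with independent uniform coefficients from $\{1,\dots,n^5\}$, and let $y_t=Ah_t$.

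For $v\in V_{t-2}$, symmetry gives $\langle v,Ah_t\rangle=\langle Av,h_t\rangle=0$. This is the argument behind the recurrence of Lanczos (1950), and it yields

$$y_t\in V_{t+1}\cap V_{t-2}^\perp\qquad(t\ge2).\tag{1}$$

So $y_t$ is a $\mu_t$-sparse vector minus its averages over the classes of $P_{t-2}$, where

$$\mu_t=\sum_{C\in P_{t-2}}\Big(|C|-\max\{|C'|:C'\in P_{t+1},\ C'\subseteq C\}\Big).$$

The halving argument of Hopcroft (1971) shows that $\mu_t$ is rarely large. When it is small, Alg. 1 recovers $y_t$ without touching the graph. Its decoder, Alg. 2, adapts iterative hard thresholding (Blumensath and Davies 2009), and the result is checked as in Freivalds (1977). Below, $C_*$ is a sufficiently large constant.

**Algorithm 1:** SCR$(A,\mu)$: Sketched Color Refinement

1. Set $k:=\lceil C_*\mu\log n\rceil$ and $I:=\lceil C_*\log n\rceil$. Draw independent uniform $R_0,\dots,R_I\in\{\pm1\}^{k\times n}$.
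2. Compute all $R_iA=(AR_i^T)^T$ in one batch of products.
3. For $t=0,1,\dots$, until $P_{t+1}=P_t$:
   - Draw $h_t$. If $t\ge2$, set $y:=$ Decode$(P_{t-2};R_1Ah_t,\dots,R_IAh_t)$.
   - If $t<2$ or $R_0y\ne R_0Ah_t$, compute $y:=Ah_t$ by a product.
   - Obtain $P_{t+1}$ by splitting $P_t$ according to the values of $y$.

**Algorithm 2:** Decode$(P;R_1y,\dots,R_Iy)$

1. Set $x:=0$ and $\rho:=2^{I-2}$. Let $\Pi$ be the orthogonal projection onto $V(P)$.
2. For $i=1,\dots,I$:
   - Set $\hat r:=R_i^T(R_iy-R_ix)/k$ and $\epsilon:=\rho/\sqrt{128\mu}$.
   - On each class, subtract from $\hat r$ its median. Set all entries of absolute value at most $2\epsilon$ to zero, and call the result $e$.
   - Set $x:=x+e-\Pi e$ and $\rho:=\rho/2$.
3. Return $x$ rounded to integers.

**Theorem 1.** *For every integer $\mu\ge1$, with probability $1-O(1/n)$, Alg. 1 computes all partitions $P_0,P_1,\dots$ using one batch of $O(\mu\log^2n)$ products with sign vectors and at most $2+3n\log_2n/\mu$ further $O(\log n)$-bit products. Its running time is polynomial in $n$ and $\mu$.*

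Taking $\mu\approx\sqrt{n/\log n}$ gives $O(\sqrt n\log^{3/2}n)$ products. On chain graphs, which needed the most iterations in the experiments of Kersting et al., we have $\mu_t\le6$, and $O(\log^2n)$ products suffice. Since every intermediate partition is produced, the algorithm also serves Weisfeiler-Leman graph kernels.

## Color Refinement for Table Lookup

CR can evaluate monotone circuits, with a split pair of vertices representing a true value (Grohe 1999; see also Arvind et al. 2017). The gates come from Cai, Fürer, and Immerman (1992). Such graphs are sparse and hence easy to sketch. A dense gadget faces an obstacle: undirected edges carry splits backwards, and in a dense graph this tends to separate all vertices. We introduce a dense gadget in which the backward effects cancel.

A *program* has *signals*, some of them *initial*, and *rules* $x\wedge y\to o$ on three distinct signals. It also has *vaults*. A vault has distinct *row signals* $r_1,\dots,r_K$, a further *output signal* $g$, and stored bits $\beta_1,\dots,\beta_K$. It acts as the implication $r_j\to g$ for each $j$ with $\beta_j=1$. We require that $g$ is not initial and is produced by no rule and no other vault. A signal is *on* if it can be derived from the initial signals. The program is *admissible* if each vault has at most one row signal on.

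A vault is described by four matrices $a^1,\dots,a^4$ over $\{0,\pm1\}$ with $K$ rows each, called *shares*. Define

$$F_j=\sum_u\prod_{q=1}^4a^q_{ju},\qquad F^p_{ji}=\sum_u a^p_{iu}\prod_{q\ne p}a^q_{ju}\quad(i\ne j,\ 1\le p\le4).$$

The shares *encode* $\beta$ if they have a common support, each has pairwise orthogonal rows, and

$$F_j=32\beta_j,\qquad F^p_{ji}=0\qquad\text{for all }p,\ j,\ i\neq j.\tag{2}$$

**Theorem 2.** *From a program and shares for its vaults one can build a simple uncolored graph with named vertices $x^+,x^-$ for each signal $x$. The construction uses the shares but not the stored bits. The number of vertices is linear in the total number of signals, rules, vault rows and vault columns. Moreover:*

*(i) If the program is admissible and the shares encode the stored bits, then the CEP separates $x^+$ from $x^-$ exactly when $x$ is on.*

*(ii) The vertices can be split so that Alice's rows of $A$ do not depend on shares 3 and 4, and Bob's rows do not depend on shares 1 and 2.*

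## Fourier Analysis for Hiding Tables

The equations (2) correlate the two players' inputs. We therefore draw independent shares and publish the amount by which (2) fails.

Let $\mathcal G$ be a set of $K\times s$ matrices over $\{0,\pm1\}$ with a common support, each with pairwise orthogonal rows. Take any number of vaults, with $N$ rows in total, and draw all shares independently and uniformly from $\mathcal G$. Let $X$ consist of shares 1 and 2 of all vaults, and let $Y$ consist of shares 3 and 4. Let $F(X,Y)$ list the numbers $F_j,F^p_{ji}$ of all vaults. For a random $\beta\in\{0,1\}^N$ independent of $(X,Y)$, publish

$$z=F(X,Y)-32\beta,\tag{3}$$

where $\beta$ occupies the coordinates $F_j$.

Public padding now restores (2). For each possible $z$, fix shares $a'^p$ and bits $\beta'$ that produce it. In each vault, let $E$ consist of 32 copies of $\operatorname{diag}(\beta')$ side by side, and use the shares

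$$[\,a^1\mid -a'^1\mid E\,]\qquad\text{and}\qquad[\,a^p\mid a'^p\mid E\,]\quad(p=2,3,4).\tag{4}$$

The function $F$ is additive over columns and changes sign with share 1. Its value on (4) is therefore $F(X,Y)-z=32\beta$, so (4) encodes $\beta$.

The next theorem says that learning a sizable part of $\beta$ costs about $s$ bits of communication per stored bit.

**Theorem 3.** *Let $K\ge2$ and $s\ge40K\ln s$. Then $\mathcal G$ can be chosen so that the following holds. For each $z$, take any deterministic protocol of cost at most $c$ between a player holding $X$ and a player holding $Y$, and let $\tau$ be its transcript. For every distribution of $\beta$ and every $0<\eta\le1/10$,*

$$I(\beta;z,Y,\tau)=O\Big(\eta N+\Big(1+\frac{c+NK\ln s}{\eta^4s}\Big)\ln N\Big).$$

*The same holds with $X$ in place of $Y$.*

The proof shows that, on the inputs leading to a given transcript, the distribution of $F$ has negligible Fourier coefficients at frequencies that oscillate in many stored bits. Such a distribution says little about the shift $32\beta$.

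## Pointer Chasing for Color Refinement

We store two random tables in about $T$ vaults with about $n/T$ rows and columns each, ignoring logarithms. A program reads the tables alternately, $T+1$ times, and each lookup supplies the addresses for the next. By Theorem 3, the players cannot learn much of either table with far fewer than $T(n/T)^2$ bits. Without that knowledge, they advance by only one lookup per message.

Hiding pointers behind hard two-party problems is an idea of Assadi, Chen, and Khanna (2019). Our chain of lookups follows the alternating extraction of Dziembowski and Pietrzak (2007). We analyze it by density restoration (Göös, Pitassi, and Watson 2017), which Mao, Yang, and Zhang (2024) applied to ordinary pointer chasing.

**Theorem 4.** *Let $n$ be sufficiently large, $L=\lceil\log_2n\rceil$ and $2\le T\le\sqrt n/L^{17}$. Every $T$-message protocol for SameColor on simple $n$-vertex graphs costs at least $n^2/(TL^{65})$ bits. Conversely, $T$ messages and $\tilde O(n^2/T)$ bits suffice to compute the CEP.*

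Our main result follows.

**Theorem 5.** *Let $1\le b\le n$. For both SameColor and the computation of the CEP, $\tilde\Theta(\sqrt{n/b})$ $b$-bit products are necessary and sufficient. The round complexity in the broadcast congested clique with $b$-bit messages is also $\tilde\Theta(\sqrt{n/b})$. Moreover, a randomized algorithm for SameColor that scans the edge list with $B\ge n$ bits of memory needs $\tilde\Omega(n/\sqrt B)$ passes.*

The limit on the number of messages in Theorem 4 is essential. Without it, the players can add up their contributions to the vectors $R_iy_t$ in each iteration and decode with $\mu=1,2,4,\dots$ until the check succeeds. This costs only $\tilde O(n+\sum_t\mu_t)=\tilde O(n)$ bits.

## Conclusions

With word-size arithmetic, CR on any undirected graph can be carried out with about $\sqrt n$ matrix-vector products. No choice of vectors, whether by power iteration or otherwise, does substantially better in the worst case.

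These results count accesses to the graph. Alg. 1 stores $\tilde O(n^{3/2})$ numbers and is not a faster sequential algorithm, and we have not optimized the logarithmic factors. The exact pass complexity with $\tilde O(n)$ memory is not settled here. Neither is the number of products for directed graphs, where (1) fails.

## Appendix

### Proof of Theorem 1

We analyze an ideal run in which the $h_t$ are drawn from the true partitions, independently of the $R_i$. The actual run agrees with it unless one of the failures below occurs.

*Hashing.* Suppose $u,v$ share a class of $P_t$ but not of $P_{t+1}$. For $t=0$, the vector $A\mathbf 1$ separates them. For $t\ge1$, the functional $x\mapsto(Ax)_u-(Ax)_v$ vanishes on $V_{t-1}$ but not on $V_t$. It is thus nonzero on $V_t\cap V_{t-1}^\perp$, and it vanishes at $h_t$ with probability at most $n^{-5}$. Since $y_t\in V_{t+1}$, splitting by $y_t$ gives $P_{t+1}$ for all $t$, except with probability $n^{-3}$.

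*Checking.* The decoder's output is independent of $R_0$, so a wrong output passes the check with probability at most $2^{-k}$.

*Decoding.* Suppose $\mu_t\le\mu$, and let $P=P_{t-2}$. We form a set $J$ as follows. If a class $C\in P$ has a subclass in $P_{t+1}$ of size greater than $|C|/2$, put the rest of $C$ into $J$. Otherwise put all of $C$ into $J$. Then $|J|\le2\mu$.

We show that the residual $r=y_t-x$ keeps three properties: $\Pi r=0$, $r$ is constant on each set $C\setminus J$, and $\|r\|_2\le\rho$. They hold initially by (1) and the choice of $C_*$.

In step $i$, the residual is independent of $R_i$. Each entry of $\hat r-r$ is a weighted sum of independent signs, with squared weights summing to at most $\rho^2/k$. By Hoeffding's inequality, $\|\hat r-r\|_\infty\le\epsilon$ except with probability $2ne^{-k/(256\mu)}$. Assume this bound holds.

If $C\not\subseteq J$, let $v_C$ be the value of $r$ on $C\setminus J$. The median of $\hat r$ on $C$ is within $\epsilon$ of $v_C$, so $e$ vanishes on $C\setminus J$. If $C\subseteq J$, let $v_C$ be that median. The values $v_C$ define $v\in V(P)$ such that $r-e-v$ is supported on $J$ and has entries of absolute value at most $4\epsilon$.

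The new residual is the projection of $r-e-v$ onto $V(P)^\perp$. It is constant on each $C\setminus J$, and its norm is at most $4\epsilon\sqrt{2\mu}=\rho/2$. At the end $\|r\|_2\le1/4$, so rounding returns $y_t$. A union bound over all steps gives the stated success probability.

*Counting.* In each class of $P_{t-2}$, choose one largest subclass in $P_{t+1}$. Exactly $\mu_t$ vertices lie outside the chosen subclasses, and the class of each at least halves between times $t-2$ and $t+1$. For a given vertex and a given residue of $t$ modulo 3, this happens at most $\log_2n$ times. Hence $\sum_t\mu_t\le3n\log_2n$, and at most $3n\log_2n/\mu$ iterations have $\mu_t>\mu$.

Thresholds can be compared after squaring, so all arithmetic is on rationals of polynomial length. ∎

### Proof of Theorem 2

We first build a colored graph with weights in $\{0,1,2\}$.

*Construction.* A *pair* $x$ consists of vertices $x^+,x^-$. A *link* between pairs $x,y$ consists of the edges $x^+y^+$ and $x^-y^-$. A *parity gadget* on pairs $x_1,\dots,x_k$ has a vertex for each $\varepsilon\in\{\pm1\}^k$ with product 1, joined to $x_1^{\varepsilon_1},\dots,x_k^{\varepsilon_k}$. These edges have weight 1.

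- Each signal is a pair with its own color. For an initial signal, the two vertices get different colors.
- Each rule $x\wedge y\to o$ gets two linked pairs $h,h'$ and parity gadgets on $(x,y,h)$ and $(h,h',o)$. Each of these four objects has its own color.
- For each share $p$ and row $j$, a vault has a pair $r_{pj}$ with its own color, linked to $r_j$.
- For each column $u$, a vault has pairs $v_{1u},\dots,v_{5u}$ and a parity gadget on them, and $v_{5u}$ is linked to $g$. All columns of the vault share six colors, one for each $p\le5$ and one for the gadget vertices.
- For $p\le4$, the edge between $r_{pj}^\delta$ and $v_{pu}^\varepsilon$ has weight $1+\delta\varepsilon a^p_{ju}$.

Bob gets the pairs $r_{pj},v_{pu}$ with $p\in\{3,4\}$, and Alice gets all other vertices. This gives (ii).

*Signals that are on are split.* Let $V$ be the space of the CEP. It is closed under $A$, entrywise products and restriction to a color. A pair $x$ is split exactly when $\mathbf 1_{x^+}-\mathbf 1_{x^-}\in V$. Links therefore transmit splits. If two pairs of a three-pair gadget are split, the corresponding two coordinate functions on the gadget lie in $V$. So does their product, which is the third coordinate, and the third pair is split. Hence splits follow the rules.

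Now suppose $r_j$ is split, and put $t_u=\prod_{p\le4}a^p_{ju}$. We find the following vectors in $V$, one after another:

1. the vector with values $\varepsilon a^p_{ju}$ on the vertices $v_{pu}^\varepsilon$, for each $p\le4$;
2. the vectors with values $\varepsilon_pa^p_{ju}$ on the gadget vertices, and their product $\varepsilon_5t_u$;
3. the vector with values $\varepsilon t_u$ on the vertices $v_{5u}^\varepsilon$;
4. the vector with values $\varepsilon\sum_ut_u=32\varepsilon\beta_j$ on $g^\varepsilon$.

So $g$ is split if $\beta_j=1$.

*No other signal is split.* We exhibit an equitable partition that refines the colors. Split the signals that are on, the pairs $r_{pj}$ linked to them, and the pairs $h,h'$ of rules whose two inputs are on. Each three-pair gadget then has 0, 1 or 3 split pairs. Classify its vertices by their signs at the split pairs. This is equitable for the edges of the gadget.

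In a vault with no row on, keep the six colors as classes. This is equitable for the edges of the vault, since $g$ is off.

In a vault with row $j$ on, put $a^5_{ju}=t_u$, and call column $u$ *live* if $t_u\ne0$. Label $v_{pu}^\varepsilon$ by $\varepsilon a^p_{ju}$, and label a gadget vertex by $(\varepsilon_pa^p_{ju})_{p\le5}$. If $\beta_j=1$, also append $t_u$ to all labels in column $u$, append $\varepsilon$ to the label of $v_{5u}^\varepsilon$, and append $\varepsilon_5$ to the labels of gadget vertices. Classes are given by color and label. There are three kinds of edges to check.

*Edges within columns.* Two columns that have a class in common are isomorphic as labeled graphs. On a live column, the classes separate all vertices. On any other column, the labels record nothing or only the fifth sign. In each case the labeling is equitable within the column.

*Edges to $g$.* If $\beta_j=1$, then $g$ is split, and the class of $v_{5u}^\varepsilon$ determines $\varepsilon$. If $\beta_j=0$, then $g$ is not split. Since $\sum_ut_u=0$, the vertices $g^+$ and $g^-$ have equally many neighbors with each label.

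*Edges to rows.* The vertex $v_{pu}^\varepsilon$ has total weight 2 to each unsplit row pair, and its label determines its weights to $r_{pj}^\pm$. For $i\ne j$, the weights from $r_{pi}^+$ and $r_{pi}^-$ into a class of vertices $v_{pu}^\varepsilon$ differ by $2\sum\varepsilon a^p_{iu}$, summed over the class. For a class in the columns that are not live, both signs occur and the sum is zero. For any other class, the sum is $\pm\sum_ua^p_{ju}a^p_{iu}$, taken over all live columns or over those with a given $t_u$. Both kinds of sum vanish, because

$$\sum_ua^p_{ju}a^p_{iu}=0\qquad\text{and}\qquad\sum_ut_ua^p_{ju}a^p_{iu}=F^p_{ji}=0.$$

*Removing colors.* Add a path $q_1,q_2,\dots$ with one vertex per color, and join $q_i$ to all vertices of color $i$. Add a hub, joined to $q_1$ with weight 2 and to the other $q_i$ with weight 1. Attach enough leaves to the hub to make its weighted degree the unique largest; linearly many suffice. The new vertices go to Alice.

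In any equitable partition, the hub and then $q_1$ are singletons. Inductively $q_{i+1}$ is a singleton, being the only common neighbor of $q_i$ and the hub apart from $q_{i-1}$. So each old color is a union of classes. Conversely, an equitable partition that refines the old colors extends by these singletons and one class of leaves. The CEP on the old vertices is therefore unchanged.

*Removing weights.* Replace each vertex by two copies, each edge of weight 1 by a perfect matching, and each edge of weight 2 by a complete bipartite graph. Each copy of $u$ has $A_{uv}$ neighbors among the copies of $v$. By induction, the new CR partitions are the old ones with every vertex doubled. Name one copy of each $x^\pm$. ∎

### Proof of Theorem 3

Write $e(x)=\exp(2\pi ix)$. For a real vector $d$, let $\sigma(d)=\sum_i\sin^2(\pi d_i)$, so that $\sigma(d+d')\le2\sigma(d)+2\sigma(d')$.

Let $\xi,\xi',\zeta$ be vectors of independent entries, each the difference of two independent Poisson variables of mean $1/4$. Then $\mathbb E\,e(\langle\xi,d\rangle)=e^{-\sigma(d)}$. For a real matrix $Q$, define $\nu(Q)$ by

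$$e^{-\nu(Q)}=\mathbb E\,e(\xi^TQ\zeta)=\mathbb E\,e^{-\sigma(Q\zeta)}=\mathbb E\,e^{-\sigma(Q^T\xi)}.$$

This is a version modulo 1 of the analytic rank of Gowers and Wolf (2011).

**Lemma 1.** *Let $a,a'$ be independent uniform sign vectors.*

*(a) $\nu$ is invariant under transposition and under sign changes of rows and columns. It does not increase on passing to a submatrix, and it is additive on block-diagonal matrices.*

*(b) $\nu(Q+Q')\le4\nu(Q)+4\nu(Q')$.*

*(c) $\nu(\operatorname{diag}d)=\Theta(\sigma(d))$.*

*(d) $\mathbb E\,e^{-\sigma(Qa)}\le e^{-\nu(2Q)/2}$.*

*(e) If $|f|,|g|\le1$, then $|\mathbb E\,f(a)g(a')e(a^TQa')|\le e^{-\nu(4Q)/4}$.*

*Proof.* Part (a) is immediate from the three formulas. For (b), Jensen's inequality gives

$$e^{-\nu(Q+Q')}\ge\big(\mathbb E\,e^{-\sigma(Q\zeta)-\sigma(Q'\zeta)}\big)^2=\big(\mathbb E\,e^{-\sigma(Q^T\xi+Q'^T\xi')}\big)^2\ge\big(\mathbb E\,e^{-2\sigma(Q^T\xi)}\;\mathbb E\,e^{-2\sigma(Q'^T\xi')}\big)^2.$$

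By Jensen's inequality again, this is at least $e^{-4\nu(Q)-4\nu(Q')}$.

For (c), it suffices to treat a single entry. Jensen's inequality and $|\sin kx|\le|k||\sin x|$ for integers $k$ give the upper bound. The event $|\zeta|=1$ gives the lower bound.

For (d), use $|\cos x|\le e^{-\sin^2(x)/2}$. The left side equals $\mathbb E\prod_j\cos(2\pi(Q^T\xi)_j)$, which is at most $\mathbb E\,e^{-\sigma(2Q^T\xi)/2}\le e^{-\nu(2Q)/2}$.

For (e), two applications of Cauchy-Schwarz bound the fourth power of the left side by $\mathbb E\,e(4\alpha^TQ\alpha')$. Here the entries of $\alpha,\alpha'$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Their characteristic function is $\cos^2(\pi x)$, which lies between 0 and $e^{-\sin^2(\pi x)}$. Replacing $\alpha$ by $\xi$, and then $\alpha'$ by $\zeta$, can therefore only increase the expectation. ∎

Call $a\in\{0,\pm1\}^{K\times s}$ *good* if its rows are pairwise orthogonal, each row has at least $s/4$ nonzero entries, and for all $j$ and all real $\kappa,\alpha_i$,

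$$\sum_{u:\,a_{ju}\ne0}\sin^2\Big(\pi\Big(\kappa+a_{ju}\sum_{i\ne j}\alpha_ia_{iu}\Big)\Big)\ge\frac s{16}\sin^2(2\pi\kappa)-7K\ln s.\tag{5}$$

**Lemma 2.** *For some support, at least a fraction $\frac12(s+1)^{-K^2}$ of all sign patterns on it are good.*

*Proof.* Draw the rows independently, each as half the difference of two independent uniform sign vectors. Such a row is orthogonal to at most $K-1$ given rows exactly when the two sign vectors have the same inner products with them. Each inner product takes at most $s+1$ values, so by Cauchy-Schwarz this has probability at least $(s+1)^{-K}$. Hence all rows are orthogonal with probability at least $(s+1)^{-K^2}$.

Condition on this event and on all rows but row $j$. Probabilities for row $j$ increase by a factor of at most $(s+1)^K$, so it suffices to estimate them for an unconditioned row.

Such a row has fewer than $s/4$ nonzero entries with probability at most $e^{-s/8}$. For fixed $\kappa,\alpha$, the left side of (5) is a sum of $s$ independent terms in $[0,1]$. Each has mean

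$$\tfrac14\big(\sin^2\pi(\kappa+x)+\sin^2\pi(\kappa-x)\big)\ge\tfrac18\sin^2(2\pi\kappa),$$

for some $x$ depending on the column. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality shows that the sum is below $\frac s{16}\sin^2(2\pi\kappa)-6K\ln s$ with probability at most $s^{-6K}$.

Rounding $\kappa,\alpha$ modulo 1 to multiples of $s^{-3}$ changes the two sides of (5) by less than 1 in total, and there are $s^{3K}$ rounded values. Given orthogonality, the matrix thus fails to be good with probability at most $K(s+1)^K(e^{-s/8}+s^{-3K})\le\frac12$. In the original distribution the signs are uniform given the support, so averaging over supports proves the lemma. ∎

Let $\mathcal G$ be the set of good matrices on this support. Let $S$ be the set of support positions $(j,u)$ of all vaults together, and put $\Gamma=NK\ln s$. We regard the $p$th shares of all vaults as one vector $a^p\in\{\pm1\}^S$, which is good if it is good in every vault.

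A vector in $\mathbb R^S$ is *row-constant* if its entry at $(j,u)$ depends only on $j$. A *column operator* $\Theta$ is given by one real $K\times K$ matrix with zero diagonal per vault. It acts on $\mathbb R^S$ by $(\Theta a)_{ju}=\sum_{i:(i,u)\in S}\Theta_{ji}a_{iu}$. Write $\circ$ for the entrywise product and $D_x$ for $\operatorname{diag}x$. Summing (5) over all rows gives, for good $a$ and row-constant $\kappa$,

$$\sigma(2\kappa)\le16\,\sigma(\kappa+a\circ\Theta a)+O(\Gamma).\tag{6}$$

**Lemma 3.** *Let $\Theta,\Theta'$ be column operators, $x\in\{\pm1\}^S$, $d\in\mathbb R^S$, and $Q=D_x\Theta+\Theta'D_x+D_xD_d$. Then $\sigma(d-\kappa)=O(\nu(Q))$ for some row-constant $\kappa$.*

*Proof.* The matrix $Q$ is block diagonal, with one block $Q_u$ per column. Take columns $u,u'$ of one vault and a sign $\delta$. Consider the indices $j$ with $(j,u),(j,u')\in S$ and $x_{ju}=\delta x_{ju'}$. On these indices, $Q_u-\delta Q_{u'}$ is diagonal with entries $\pm(d_{ju}-d_{ju'})$. Applying Lemma 1(a)–(c) for both signs gives

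$$\sum_{j:\,(j,u),(j,u')\in S}\sin^2\pi(d_{ju}-d_{ju'})=O\big(\nu(Q_u)+\nu(Q_{u'})\big).$$

The sum over all such $u,u'$ is $O(s\,\nu(Q))$. For each row $j$, choose among its at least $s/4$ positions the $u'$ with the least contribution, and put $\kappa_j=d_{ju'}$. ∎

The next lemma is the main estimate. It is uniform in the frequencies attached to the numbers $F^p_{ji}$, and this is what allows those numbers to be published exactly.

**Lemma 4.** *Let $\omega$ be a real vector with coordinates $\theta_j$ and $\Theta^p_{ji}$, corresponding to $F_j$ and $F^p_{ji}$. If $|f|,|g|\le1$, then*

$$\big|\mathbb E\,f(X)g(Y)\,e(\langle\omega,F(X,Y)\rangle)\big|\le\exp\Big(O(\Gamma)-\Omega(s)\sum_j\sin^2(32\pi\theta_j)\Big).$$

*Proof.* Extend $f,g$ by zero to shares that are not good, and average over all sign vectors instead. By Lemma 2, this changes the expectation by a factor $e^{-O(\Gamma)}$. We may assume the new expectation is nonzero. Let its modulus be $e^{-\ell}$, and put $H=\ell+\Gamma$.

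Write $d\approx d'$ if $\sigma(d-d')=O(H)$, and $Q\approx0$ if $\nu(Q)=O(H)$. These relations survive any bounded number of additions, and $D_d\approx0$ is equivalent to $d\approx0$. Regard $\theta$ as a row-constant vector. Since each row has at least $s/4$ positions, it suffices to prove $32\theta\approx0$.

Put $\lambda^p=a^p\circ\Theta^pa^p$, which depends only on share $p$. Then

$$\langle\omega,F\rangle=\big\langle a^1\circ a^2\circ a^3\circ a^4,\ \theta+\lambda^1+\lambda^2+\lambda^3+\lambda^4\big\rangle.$$

For fixed $a^2,a^4$ and $x=a^2\circ a^4$, this equals $(a^3)^TQa^1$, where

$$Q=D_x\Theta^1+(\Theta^3)^TD_x+D_xD_{\theta+\lambda^2+\lambda^4}.\tag{7}$$

For at least a fraction $e^{-\ell}/2$ of the pairs $(a^2,a^4)$, the conditional expectation has modulus at least $e^{-\ell}/2$. Both members of such a pair are good, and Lemma 1(e) gives $4Q\approx0$. By Lemma 3, $4(\lambda^2+\lambda^4)\approx\kappa$ for a row-constant $\kappa$. We may round $\kappa$ modulo 1 to multiples of $1/s$, which leaves $s^N=e^{O(\Gamma)}$ possibilities.

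By averaging, we can fix $a^4$ and $\kappa$ so that all of this holds for every $a^2$ in a set $\mathcal X$ of density $e^{-O(H)}$. With the fixed vector $d=4\lambda^4-\kappa$, we have

$$4\lambda^2+d=a^2\circ(4\Theta^2+D_d)a^2\approx0\qquad\text{for all }a^2\in\mathcal X.$$

Lemma 1(d) now gives $8\Theta^2+D_{2d}\approx0$. By Lemma 3, $2d\approx\kappa'$ for a row-constant $\kappa'$. For $a^2\in\mathcal X$ we then have $\kappa'+8\lambda^2\approx0$, so (6) gives $2\kappa'\approx0$. Hence $4d\approx0$, and therefore

$$16\Theta^2\approx0\qquad\text{and}\qquad16\lambda^2\approx0\ \text{ for }a^2\in\mathcal X.$$

The hypothesis is symmetric under exchanging the players and under exchanging one player's two shares. So $16\Theta^p\approx0$ for all four $p$.

Take $a^2\in\mathcal X$ and the fixed $a^4$. From $16Q\approx0$ and (7) we get $16(\theta+\lambda^2+\lambda^4)\approx0$, and thus $16\theta+16\lambda^4\approx0$. Applying (6) to $a^4$ gives $32\theta\approx0$. ∎

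*A smoothing kernel.* For a function $k$ on $\mathbb Z^r$, let $k^*(x)=\max_{\beta\in\{0,1\}^r}|k(x+\beta)|$ and $\hat k(\psi)=\sum_xk(x)e(\langle\psi,x\rangle)$.

Let $p,q$ be the sequences of Fourier coefficients of the indicators of $[-\eta,\eta]$ and $[-\eta-\eta^2,\eta+\eta^2]$ on $\mathbb R/\mathbb Z$. The de la Vallée Poussin kernel $v=pq/(2\eta)$ has $\hat v=1$ on $[-\eta^2,\eta^2]$. By Parseval's identity, $\|p\|_2^2=2\eta$ and $\|q\|_2^2=2\eta(1+\eta)$, and a unit shift changes each sequence by $O(\eta)$ times its norm. Cauchy-Schwarz gives

$$\|v^*\|_1\le\|p^*\|_2\|q^*\|_2/(2\eta)\le1+O(\eta).$$

Let $d=\lceil C(c+\Gamma)/(\eta^4s)\rceil$ for a large constant $C$, and let $\delta_0$ be the unit mass at 0. On $\mathbb Z^N$, define

$$k=\sum_{|J|\le d}\ \bigotimes_{j\in J}(\delta_0-v)\otimes\bigotimes_{j\notin J}v.$$

Then $\ln\|k^*\|_1\le O(\eta N+d\ln N)$. Also $\hat k(\psi)=1$ whenever at most $d$ coordinates of $\psi$ are farther than $\eta^2$ from an integer. Indeed, the sum over all $J$ has transform 1, and the omitted terms vanish at such $\psi$.

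*Bounding the information.* For each $z$, the protocol partitions the pairs $(X,Y)$ into at most $2^c$ rectangles $R$. Put

$$\varphi_{R,Y}(y)=\Pr_X[(X,Y)\in R,\ F(X,Y)=y].$$

Any discrete observation $W$ satisfies $I(\beta;W)\le\ln\sum_w\max_\beta\Pr[w\mid\beta]$. This is the maximal leakage bound (Issa, Wagner, and Kamath 2020), obtained by comparing with the distribution proportional to the maxima. It therefore suffices to bound

$$\Lambda=\sum_z\sum_R\mathbb E_Y\max_\beta\varphi_{R,Y}(z+32\beta),$$

where $z$ ranges over its $e^{O(\Gamma)}$ possible values.

Let $\varphi'_{R,Y}(y)=\sum_xk(x)\varphi_{R,Y}(y-32x)$, with $x$ placed in the coordinates $F_j$. Fourier inversion gives

$$\mathbb E_Y\|\varphi_{R,Y}-\varphi'_{R,Y}\|_\infty\le\int|1-\hat k(32\theta)|\ \mathbb E_Y|\hat\varphi_{R,Y}(\omega)|\,d\omega.$$

Lemma 4 bounds $\mathbb E_Y|\hat\varphi_{R,Y}(\omega)|$, since the phase of $\hat\varphi_{R,Y}(\omega)$ can be absorbed into $g(Y)$. Wherever the integrand is nonzero, $\sum_j\sin^2(32\pi\theta_j)\ge4\eta^4d$. For large $C$, these errors therefore sum over all $z$ and $R$ to at most $1+\|k\|_1$.

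For the smoothed functions,

$$\max_\beta\varphi'_{R,Y}(z+32\beta)\le\sum_xk^*(x)\,\varphi_{R,Y}(z-32x).$$

For fixed $z$, summing over $R$ and averaging over $Y$ turns the right side into $\sum_xk^*(x)\Pr[F=z-32x]$. This no longer depends on the protocol, and its sum over $z$ is at most $\|k^*\|_1$. Hence $\Lambda\le1+2\|k^*\|_1$, which proves the bound. The statement for $X$ is symmetric. ∎

### Proof of Theorem 4

*Upper bound.* Two messages simulate one product or one batch of products. For $T\ge12$, apply Theorem 1 with $\mu=\lceil12n\log_2n/T\rceil$. This uses at most $6+T/2\le T$ messages and $\tilde O(n^2/T+nT)=\tilde O(n^2/T)$ bits. For smaller $T$, the players send the whole graph.

*Parameters.* For the lower bound, choose powers of two $m\in(T,2T]$ and $M\in(n/(2L^{32}),\,n/L^{32}]$. Put

$$K=M/m,\qquad s=KL^{27},\qquad w=L\log_2M\le L^2.$$

For large $n$ we have $m\le K$ and $MK\ge n^2/(TL^{65})$. We rule out protocols of cost at most $MK$.

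*The chain.* A *table* consists of $L$ subtables of $M$ cells each, and every cell holds a $w$-bit word. A word is also read as $L$ addresses, one in each subtable. Draw tables $D_0,D_1$ and a word $\pi_0$ independently and uniformly. Table indices are taken modulo 2. For $t=1,\dots,T+1$, let $\pi_t$ be the XOR of the $L$ cells of $D_t$ addressed by $\pi_{t-1}$. The goal is the first bit of $\pi_{T+1}$.

*The program.* Cut each subtable into $m$ *pages* of $K$ cells, and keep $L$ copies of each page. A copy consists of $2w$ vaults with common row signals. They store the $w$ bit positions of the page and their complements. There are $4L^2wm$ vaults, with at most $4L^4M$ rows in total.

Represent each Boolean value by two signals, one for true and one for false. A Boolean gate takes one rule for each pair of input values. The bits of $\pi_0$ and the constants are given by initial signals.

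For each step $t$ and each subtable, a Boolean circuit computes the addressed page and counts the earlier visits to that page. It turns on a *request* signal for step $t$ and the first unused copy of the page. Rules with this request as one input send the offset within the page to address signals of that copy. Further such rules send the copy's outputs back to step $t$. Within each copy, a chain of rules for each $j$ turns on $r_j$ when the address signals spell $j$. Finally, XOR gates produce $\pi_t$.

Suppose no page is visited more than $L$ times. Then the signals of this intended computation are closed under the rules and vaults, because each copy is requested at most once. They can all be derived, by induction on $t$. So they are exactly the signals that are on, and the program is admissible.

This condition holds with probability $1-o(1)$. If $\pi_{t-1}$ addresses a cell not read before, then $\pi_t$ is uniform given the past. Hence the words can be coupled with independent uniform words, except with probability $m(m/M)^L$. For independent words, some page is visited more than $L$ times with probability at most $2Lm/L!$.

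*The graph.* The program has $O(m^2L^4+ML^3)$ signals and rules, and the vaults have $O(ML^{31})$ columns. Encode the vaults by (3) and (4). Theorem 2 gives a simple graph with $O(n/L)$ vertices, which we pad with isolated vertices. Alice's rows are determined by $(z,\pi_0,X)$, and Bob's by $(z,\pi_0,Y)$. For fixed $z,\pi_0$, the graph is defined for every pair $(X,Y)$.

Apply a protocol for SameColor to the signal saying that the first bit of $\pi_{T+1}$ is true. After fixing its randomness, we have a deterministic protocol whose transcript $\tau$ predicts this bit with probability at least $2/3-o(1)$.

*Little is learned about the tables.* Write $X_i,Y_i,z_i$ for the parts of $X,Y,z$ that belong to the vaults of $D_i$. Consider an observer who knows $U=(z,Y_0,X_1)$. Given $U$, the pairs $(D_0,X_0)$ and $(D_1,Y_1)$ are independent. Given also $\pi_0$ and the earlier messages, a message of Alice depends only on $X_0$, and a message of Bob only on $Y_1$.

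So the two pairs stay independent when the observer learns a message or asks a question about one table. Information about one pair leaves the distribution of the other unchanged. In particular,

$$\Delta:=I(D_0,D_1;U,\pi_0,\tau)=\sum_{i=0,1}I(D_i;U,\pi_0,\tau).$$

The term for $D_0$ is at most $I(D_0;z_0,Y_0,\tau\mid z_1,X_1,Y_1,\pi_0)$. For each value of the conditioning variables, Theorem 3 applies to the vaults of $D_0$. With $\eta=L^{-5}$, $N\le4L^4M$ and $c\le MK$, it gives $O(M/L)$. The term for $D_1$ is symmetric. Hence $\Delta=O(M/L)$.

*The observer's procedure.* The observer keeps a set of *fixed* cells, whose values she knows. Let $\gamma=e^{1/(10L)}$. A table is *dense* if, given her knowledge, every assignment to every set $J$ of its unfixed cells has probability at most $(\gamma2^{-w})^{|J|}$.

To *clean* a table, she repeats the following while it is not dense. She chooses a violating assignment with $J$ maximal and asks whether it is correct. If it is, she declares $J$ fixed. Each negative answer excludes a possible table, so cleaning terminates. After a positive answer the table is dense, since a further violation would extend $J$. Thus each cleaning has at most one positive answer.

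The observer first cleans $D_1$ and then learns $\pi_0$. For $t=1,\dots,T$, she does the following.

1. She learns message $t$, which concerns only the pair containing $D_{t+1}$.
2. She cleans $D_{t+1}$.
3. She reads and fixes the unfixed cells of $D_t$ addressed by $\pi_{t-1}$, and so learns $\pi_t$.

*Few cells are fixed.* Let $f_1$ and $f_2\le LT$ be the numbers of cells fixed by cleaning and by reading. A cleaning question about $J$ that succeeds with probability $p$ has entropy at most

$$p\ln(e/p)\le p\big(1+|J|(w\ln2-\ln\gamma)\big).$$

Her knowledge before each question is determined by $U,\pi_0,\tau$ and the earlier answers, and further conditioning only lowers entropy. By the chain rule, given $U,\pi_0,\tau$, all answers and readings together have entropy at most

$$T+1+(w\ln2-\ln\gamma)\,\mathbb Ef_1+w\ln2\;\mathbb Ef_2.$$

The remaining cells contribute at most $(2LM-\mathbb Ef_1-\mathbb Ef_2)w\ln2$. These two bounds add up to at least $H(D_0,D_1\mid U,\pi_0,\tau)=2LMw\ln2-\Delta$. Therefore

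$$\mathbb Ef_1\le10L(\Delta+T+1)=o(LM).$$

With probability $1-o(1)$, at most $LM/2$ cells are ever fixed.

*The protocol stays behind.* Call $\pi_t$ *fresh* if, when the observer learns it, it addresses an unfixed cell of $D_{t+1}$. Suppose $\pi_{t-1}$ is fresh and addresses $r\ge1$ unfixed cells. Just before she reads them, $D_t$ is still dense, because she has learned nothing about its pair since it was last cleaned. Each value of $\pi_t$ then has probability at most

$$2^{w(r-1)}(\gamma2^{-w})^r\le e^{1/10}\,2^{-w}.\tag{8}$$

The same bound holds for the uniform word $\pi_0$.

If at most $LM/2$ cells of $D_{t+1}$ are fixed, the inequality of arithmetic and geometric means shows that at most a fraction $2^{-L}$ of all words address only fixed cells. Hence $\pi_0,\dots,\pi_T$ are all fresh, except with probability $o(1)+(T+1)e^{1/10}2^{-L}=o(1)$.

If $\pi_T$ is fresh, then (8) holds for $\pi_{T+1}$ given everything the observer knows, including $\tau$. The protocol thus predicts the first bit with probability at most $e^{1/10}/2+o(1)<0.56+o(1)$. This is a contradiction. ∎

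### Proof of Theorem 5

*Upper bounds.* Let $W=n^{O(1)}$ be an integer larger than twice every possible row sum of $A$. For sign vectors $x_i$, the single product $A\sum_iW^ix_i$ determines all the $Ax_i$. If $b$ is at least a sufficiently large multiple of $\log n$, Theorem 1 therefore needs

$$O\big(1+\mu\log^3n/b+n\log n/\mu\big)$$

$b$-bit products. For $\mu=\lceil\sqrt{nb}/\log n\rceil$, this is $O(\sqrt{n/b}\,\log^2n)$. For smaller $b$, expand each $O(\log n)$-bit vector into $O(\log n)$ vectors over $\{0,\pm1\}$.

In the clique, every vertex runs the algorithm. A product takes $O(1+\log n/b)$ rounds, in which each vertex announces its own coordinate.

*Lower bounds.* An algorithm with $q$ products, or with $q$ clique rounds, gives a protocol with $T=O(q)$ messages and cost $O(qn(b+L))$. Either $T>\sqrt n/L^{17}$, or Theorem 4 gives $q^2(b+L)=\Omega(n/L^{65})$. In both cases $q=\tilde\Omega(\sqrt{n/b})$.

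To simulate a $p$-pass algorithm, Alice supplies the edges that meet her vertices and Bob supplies the rest. They exchange the memory contents, using $2p$ messages and $O(pB)$ bits. Either $2p>\sqrt n/L^{17}$, or $p^2B=\Omega(n^2/L^{65})$. Since $B\ge n$, both cases give $p=\tilde\Omega(n/\sqrt B)$. ∎
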